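# Proper efficiency of isolated minimizers for locally bounded vector optimization problems: sharp bounds on the exceptional set

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the problem $\min_C f(x)$, $g(x)\in -K$, with $f:\mathbb R^n\to\mathbb R^m$ and a closed convex cone $\{0\}\ne C\ne\mathbb R^m$, Ginchev, Guerraggio and Rocca proved that an isolated minimizer of order $k\ge1$ is properly efficient of order $k$, provided $f$ is locally Lipschitz. We assume only that $f$ is locally bounded, and we ask for proper efficiency of an arbitrary order $r\ge 1$. If $\dim C\ge2$, the isolated minimizers of order $k$ which lack this property form a null set for the Hausdorff measure of dimension $k(m-2+1/r)$. For every $C$ we give an exponent $\theta_C(r)$ such that this exceptional set has Hausdorff dimension at most $\min\{n,k\theta_C(r)\}$. For $\alpha$-Hölder objectives, $0<\alpha\le1$, the exceptional set is empty when $\alpha r\ge k$. When $\alpha r<k$, the dimension bound is attained by such an objective, for every $n$ and every $C$. The exponent is computed for polyhedral, circular and semidefinite cones.

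*Keywords:* Vector optimization; Isolated minimizers; Properly efficient points; Hausdorff dimension; Macbeath regions

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be given functions, and let $C\subset\mathbb R^m$ and $K\subseteq\mathbb R^p$ be closed convex cones. Our subject is the problem

$$\min{}_C f(x),\qquad g(x)\in -K. \tag{1}$$

We assume throughout that $\{0\}\ne C\ne\mathbb R^m$. The cone $C$ may contain lines and may have empty interior. No regularity is required of $g$.

Two refinements of local efficiency will be compared. At an isolated minimizer ($i$-minimizer) $x^0$ of order $k$, the distance from $f(x)-f(x^0)$ to $-C$ dominates $\|x-x^0\|^k$. This notion goes back to Auslender [1] for scalar problems and to Ginchev [2] and Jiménez [3] for vector problems. At a properly efficient point ($p$-minimizer) of order $r$, the same distance dominates $\|f(x)-f(x^0)\|^r$. For $r=1$ and pointed $C$ this is the local form of the proper efficiency of Henig [4]. Higher orders were introduced by Ginchev, Guerraggio and Rocca [5].

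Theorem 3.1 of [5] states that, for locally Lipschitz $f$, an $i$-minimizer of order $k\ge1$ is a $p$-minimizer of order $k$. The same authors later characterized $p$-minimizers of higher order by trade-offs [6] and studied the stability of the two notions [7]. Related pointwise comparisons concern strict and Borwein proper efficiency [8], and robust and proper efficiency [9].

The theorem of [5] has two limitations. It needs the Lipschitz condition, and for $k>1$ it does not give proper efficiency in the usual sense. Neither limitation can be removed at every point. We show that both can be removed outside an exceptional set, and we determine how large the dimension of that set can be.

Let $E(k,r)$ be the set of $i$-minimizers of order $k$ which are not $p$-minimizers of order $r$. For locally bounded $f$ and $\dim C\ge2$ we prove

$$\mathcal H^{k(m-2+1/r)}\big(E(k,r)\big)=0 .$$

The natural measure on the $i$-minimizers of order $k$ is $\mathcal H^{k(m-1)}$. With respect to it, almost all of them are therefore properly efficient of order *one*, whatever $k$ is. For $m=\dim C=2$, the conclusion of [5, Theorem 3.1] holds for every locally bounded $f$ outside a set of zero length.

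The best dimension bound depends on the shape of $C$. We define an exponent $\theta_C(r)$ and show that the largest Hausdorff dimension of $E(k,r)$, over all problems with locally bounded $f$, is

$$\min\{n,\;k\,\theta_C(r)\}.$$

The maximum over problems with Lipschitz data is the same whenever $r<k$. Among pointed cones of dimension at least two, polyhedral cones have the largest exponent and circular cones the smallest. We know of no earlier estimate for the size of $E(k,r)$.

Several of our tools are classical. Projection along a direction of the order is a standard device in measuring antichains; for Hausdorff measure bounds on antichains see [10] and, for cone orders, [11]. Those results concern subsets of the ordered space, whereas $E(k,r)$ lies in the decision space. Our covering argument follows the pattern of the density theorems for Hausdorff measures [12, Chapter 6]. The convex bodies which define $\theta_C(r)$ are Macbeath regions [13] of a neighbourhood of $C$.

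Section 2 recalls the solution concepts, defines $\theta_C(r)$ and computes it for the usual cones. Section 3 proves the upper bounds. Section 4 prepares two geometric lemmas, and Section 5 uses them to show that the dimension bound is attained.

## 2. Optimality concepts and an exponent of the ordering cone

Norms are Euclidean, $B$ is the closed unit ball, and $S=g^{-1}(-K)$ is the feasible set. We write $\mathcal H^s$ for Hausdorff outer measure and $\dim_H$ for Hausdorff dimension, with $\dim_H\emptyset=0$. The relation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, the constant being independent of the running points, scales and indices. If also $b\lesssim a$, we write $a\asymp b$.

Let $C'=\{\xi\mid\langle\xi,c\rangle\ge0\text{ for all }c\in C\}$, and let $\partial C$ be the *relative* boundary of $C$. The function

$$\rho(y)=\operatorname{dist}(y,C)=\max\{-\langle\xi,y\rangle\mid \xi\in C'\cap B\}$$

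is sublinear, vanishes exactly on $C$, and satisfies $\rho(y)\le\|y\|$.

**Definition 2.1.** Let $k>0$, $r\ge1$ and $x^0\in S$.

(i) The point $x^0$ is an $i$-minimizer of order $k$ if, for some $A>0$ and all $x\in S$ near $x^0$,
$$\rho\big(f(x^0)-f(x)\big)\ge A\|x-x^0\|^k.$$

(ii) The point $x^0$ is a $p$-minimizer of order $r$ if, for some $a>0$ and all $x\in S$ near $x^0$,
$$\rho\big(f(x^0)-f(x)\big)\ge a\|f(x)-f(x^0)\|^r.$$

We denote by $I(k)$ the set of points satisfying (i), and by $E(k,r)$ the set of points satisfying (i) but not (ii).

These are the notions of [5]; see Definition 2.3 and Proposition 3.2 there. The oriented distance to $-C$ used in [5] equals the ordinary distance outside $-C$, is nonpositive on $-C$, and vanishes at the origin. It therefore leads to the same conditions.

We call $C$ *nondegenerate* if it is pointed and $\dim C\ge2$. Otherwise $C$ is a ray or contains a line, and we call it *degenerate*. For nondegenerate $C$, $c\in C$ and $\sigma>0$ put

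$$Q(c,\sigma)=\{z\in\mathbb R^m\mid \rho(c+z)\le\sigma,\ \rho(c-z)\le\sigma\},\qquad W(c,\sigma)=\frac{\operatorname{vol}_mQ(c,\sigma)}{\sigma}.$$

The set $Q(c,\sigma)$ is closed, convex and symmetric. It is a thickening of the order interval $[-c,c]_C=(C-c)\cap(c-C)$.

**Lemma 2.1.** *Let $C$ be nondegenerate. There is $\kappa\ge1$ such that the following hold for all $c\in C$ and $0<\sigma'\le\sigma$.*

(i) $\operatorname{co}\{-c,c\}+\sigma B\subseteq Q(c,\sigma)\subseteq\kappa(\|c\|+\sigma)B$.

(ii) $Q(c,\sigma')\subseteq Q(c,\sigma)\subseteq(\sigma/\sigma')\,Q(c,\sigma')$.

(iii) *If $\xi\in C'$ is a unit vector orthogonal to $c$, then $|\langle\xi,z\rangle|\le\sigma$ on $Q(c,\sigma)$. If $c\in\partial C$, such a vector exists in $\operatorname{span}C$.*

**Proof.** The first inclusions in (i) and (ii) are immediate. Since $C$ is pointed, there is $b$ with $\|w_+\|\le b\|w_++w_-\|$ for all $w_\pm\in C$. For $z\in Q(c,\sigma)$ choose $w_\pm\in C$ within distance $\sigma$ of $c\pm z$. Then $\|w_+\|\le2b(\|c\|+\sigma)$, which gives (i) with $\kappa=2b+1$.

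With $t=\sigma'/\sigma$ we have $c\pm tz=(1-t)c+t(c\pm z)$, so $\rho(c\pm tz)\le\sigma'$. This gives (ii). The first assertion of (iii) follows from $-\langle\xi,c\pm z\rangle\le\rho(c\pm z)$, and the second from the supporting hyperplane theorem in $\operatorname{span}C$. □

**Definition 2.2.** Let $r\ge1$.

(i) If $C$ is nondegenerate, $\theta_C(r)$ is the infimum of the real numbers $s$ with the following property: for every $c\in\partial C\setminus\{0\}$ of sufficiently small norm,

$$W(c,\sigma)\ge\sigma^s\quad\text{for some }\sigma\in\big[\|c\|^r,\|c\|\big]. \tag{2}$$

(ii) If $C$ is degenerate, let $L=C\cap(-C)$. We put $\theta_C(r)=m-\dim L$ if $C=L$, and $\theta_C(r)=m-\dim L-1$ otherwise.

The property in (i) is preserved when $s$ increases. To compute the exponent, we consider for $\gamma>0$ the estimate

$$W(c,\sigma)\gtrsim\|c\|^\gamma\sigma^{m-1-\gamma}\qquad(c\in\partial C,\ 0<\sigma\le\|c\|), \tag{3}$$

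and we put $s_\gamma=m-1-\gamma(1-1/r)$.

**Proposition 2.1.** *Every nondegenerate cone satisfies* (3) *with $\gamma=1$, and*

$$\frac{m-2}{2}+\frac{m}{2r}\le\theta_C(r)\le m-2+\frac1r. \tag{4}$$

*In each of the following cases* (3) *holds and $\theta_C(r)=s_\gamma$:*

(a) *$C$ is nondegenerate and polyhedral, and $\gamma=1$;*

(b) *$C=\{(t,v)\in\mathbb R\times\mathbb R^{m-1}\mid\|v\|\le\lambda t\}$ with $\lambda>0$ and $m\ge2$, and $\gamma=m/2$;*

(c) *$C$ is the cone of real symmetric positive semidefinite $N\times N$ matrices, with $N\ge2$ and $m=N(N+1)/2$, and $\gamma=(N+1)/2$.*

*Thus the upper bound in* (4) *is attained in case* (a), *and the lower bound in case* (b).

**Proof.** If (3) holds, the choice $\sigma=\|c\|^r$ gives $W(c,\sigma)\gtrsim\sigma^{s_\gamma}$, so $\theta_C(r)\le s_\gamma$. Suppose that the reverse of (3) holds for $c$ on some ray of $\partial C$. For such $c$ and all $\sigma\in[\|c\|^r,\|c\|]$ we have $\|c\|\le\sigma^{1/r}$, hence $W(c,\sigma)\lesssim\sigma^{s_\gamma}$. Therefore $\theta_C(r)\ge s_\gamma$.

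Lemma 2.1(i) gives (3) with $\gamma=1$, and so the upper bound in (4).

In case (a) take $c$ on an extreme ray, which lies in $\partial C$ because $\dim C\ge2$. By polyhedrality, $C'\cap c^\perp$ spans $c^\perp$. Lemma 2.1(i),(iii) then places $Q(c,\sigma)$ in a cylinder of length $O(\|c\|)$ and radius $O(\sigma)$. This is the reverse of (3).

In cases (b) and (c) choose a unit vector $e$ and $\beta>0$ with $e+\beta B\subseteq C$. Then

$$[-c-\sigma e,\;c+\sigma e]_C\subseteq Q(c,\sigma)\subseteq[-c-\sigma e/\beta,\;c+\sigma e/\beta]_C.$$

In case (b) take $e=(1,0)$ and put $\Delta(t,v)=t^2-\|v\|^2/\lambda^2$. Dilations and the automorphisms of $C$ preserving $\Delta$ together act transitively on $\operatorname{int}C$, and the latter preserve volume. Hence $\operatorname{vol}[-u,u]_C$ is a constant multiple of $\Delta(u)^{m/2}$. For $c=(t,v)\in\partial C$ we have $\Delta(c+\sigma e)=\sigma(2t+\sigma)$. This gives both (3) and its reverse.

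In case (c) take $e$ proportional to the identity matrix. For positive definite $u$, the automorphism $y\mapsto u^{1/2}yu^{1/2}$ shows that $\operatorname{vol}[-u,u]_C$ is a constant multiple of $(\det u)^{(N+1)/2}$. Moreover $\det(c+\sigma e)\gtrsim\|c\|\sigma^{N-1}$, and the reverse estimate holds if $c$ has rank one and $\sigma\lesssim\|c\|$. This proves (c).

Finally, let $C$ be any nondegenerate cone. Choose orthonormal coordinates $(t,v)$ with $t>0$ on $C\setminus\{0\}$, and let $\lambda>0$ be the maximum of $\|v\|/t$ there. Then $C$ is contained in the cone of case (b). A maximizing ray is extreme for that cone, hence for $C$, and so it lies in $\partial C$. The set $Q(c,\sigma)$ grows with the cone, so the reverse of (3) holds on this ray with $\gamma=m/2$. The lower bound in (4) follows. □

## 3. Proper efficiency of isolated minimizers outside an exceptional set

In this section $k>0$ and $r\ge1$. Call a set $Z\subseteq S$ *uniform* if there are an open set $U\supseteq Z$ and constants $A,R>0$ such that $\|f\|\le R$ on $U\cap S$ and

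$$\rho\big(f(x)-f(x')\big)\ge A\|x-x'\|^k\qquad(x\in Z,\ x'\in U\cap S). \tag{5}$$

If $f$ is locally bounded, every subset of $I(k)$ is a countable union of uniform sets. To see this, let $U$ run through a countable base, and let $1/A$ and $R$ run through the positive integers.

**Lemma 3.1.** *If $M\subseteq C\cup(-C)$ is a linear subspace and $Z$ is uniform, then $\mathcal H^{k(m-\dim M)}(Z)<\infty$.*

**Proof.** Let $\pi$ be the orthogonal projection onto $M^\perp$, and let $x,x'\in Z$. After interchanging the points if necessary, the $M$-component of $f(x)-f(x')$ belongs to $C$. By (5),
$$A\|x-x'\|^k\le\|\pi f(x)-\pi f(x')\|.$$
The bounded set $\pi f(Z)$ is covered by $O(\varepsilon^{-(m-\dim M)})$ sets of diameter $\varepsilon$. Hence $Z$ is covered by as many sets of diameter at most $(\varepsilon/A)^{1/k}$. □

Taking for $M$ a line, we see that $I(k)$ has $\sigma$-finite $\mathcal H^{k(m-1)}$ measure when $f$ is locally bounded. The exceptional set satisfies a better estimate, because each of its points occupies a whole thickened order interval in the image space. The next two lemmas make this precise.

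Let $C$ be nondegenerate, and fix a uniform set $Z$ with its data $U,A,R$. A pair $(c,\sigma)\in\partial C\times(0,\infty)$ is *admissible* for $x\in Z$ if there is $x'\in U\cap S$ with

$$\rho\big(f(x)-f(x')-2c\big)\le\sigma. \tag{6}$$

Admissibility is preserved when $\sigma$ increases.

**Lemma 3.2.** *Let $x\in Z\cap E(k,r)$ and $0<\varepsilon<1$. There is $c\in\partial C$ with $0<\|c\|\le\varepsilon$ such that $(c,\varepsilon\|c\|^r)$ is admissible for $x$.*

**Proof.** Put $t=\min\{1/8,\varepsilon/(2R)\}$, and choose $a>0$ with $a\le\varepsilon t^r$ and $a(2R)^{r-1}\le1/2$. Since $x$ is not a $p$-minimizer of order $r$, there is $x'\in U\cap S$ such that $y=f(x)-f(x')$ satisfies $\rho(y)<a\|y\|^r$. We have $0<\|y\|\le2R$, so the point $w\in C$ nearest to $y$ satisfies $\|w\|\ge\|y\|/2$.

As $C$ is nondegenerate, there is $v\in\operatorname{span}C$ outside $C\cup(-C)$. The line $w+\mathbb Rv$ meets $C$ in a compact segment with endpoints in $\partial C$. Consequently $w=w_1+w_2$ with $w_1,w_2\in\partial C$, and we may assume $\|w_1\|\ge\|y\|/4$.

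Put $c=t\|y\|\,w_1/\|w_1\|$. Then $0<\|c\|\le\varepsilon$ and $w-2c\in C$. Therefore
$$\rho(y-2c)\le\|y-w\|<a\|y\|^r\le\varepsilon\|c\|^r. \qquad\square$$

**Lemma 3.3.** *Let $e\in C\setminus\{0\}$ and let $\pi$ be the orthogonal projection onto $e^\perp$. Suppose that $(c_i,\sigma_i)$ is admissible for $x_i\in Z$, $i=1,2$, and that the two sets*

$$T_i=\pi\big(f(x_i)-c_i+Q(c_i,\sigma_i)\big) \tag{7}$$

*intersect. Then $\|x_1-x_2\|\le2\big(3\max\{\sigma_1,\sigma_2\}/A\big)^{1/k}$.*

**Proof.** There are $z_i\in Q(c_i,\sigma_i)$ such that the points $w_i=f(x_i)-c_i+z_i$ differ by a multiple of $e$. By symmetry we may assume $w_1-w_2\in C$. Let $x_2'$ be the point given by (6) for $x_2$. The identity

$$f(x_1)-f(x_2')=(c_1-z_1)+(w_1-w_2)+(c_2+z_2)+\big(f(x_2)-f(x_2')-2c_2\big)$$

gives $\rho(f(x_1)-f(x_2'))\le\sigma_1+2\sigma_2$. Also $\rho(f(x_2)-f(x_2'))\le\sigma_2$, since $c_2\in C$. By (5), both $x_1$ and $x_2$ lie within distance $(3\max\{\sigma_1,\sigma_2\}/A)^{1/k}$ of $x_2'$. □

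**Theorem 3.1.** *Let $f$ be locally bounded, $k>0$ and $r\ge1$. Then*

$$\dim_HE(k,r)\le\min\{n,\;k\,\theta_C(r)\}.$$

*If $C$ is nondegenerate and satisfies* (3) *for some $\gamma>0$, then moreover $\mathcal H^{ks_\gamma}(E(k,r))=0$.*

**Proof.** It suffices to prove the assertions for a uniform set $Z\subseteq E(k,r)$. The bound by $n$ is trivial.

*The degenerate case.* Let $L=C\cap(-C)$. Apply Lemma 3.1 with $M=L$ if $C=L$, and otherwise with $M=L+\mathbb Re$, where $e\in C\setminus L$.

*The nondegenerate case.* Choose a unit vector $e\in C$ and $\beta>0$ with $(e+\beta B)\cap\operatorname{span}C\subseteq C$. Let $\pi$ be the orthogonal projection onto $e^\perp$.

For $c\in\partial C$ take $\xi\in\operatorname{span}C$ as in Lemma 2.1(iii). Since $e-\beta\xi\in C$, we have $\langle\xi,e\rangle\ge\beta$. Thus every chord of $Q(c,\sigma)$ parallel to $e$ has length at most $2\sigma/\beta$. By Fubini's theorem,

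$$\operatorname{vol}_{m-1}\pi Q(c,\sigma)\ge\tfrac{\beta}{2}\,W(c,\sigma). \tag{8}$$

Fix $0<\varepsilon<1$. For each $x\in Z$ take $c_x$ from Lemma 3.2, and take a number $\sigma_x\in[\varepsilon\|c_x\|^r,\|c_x\|]$, to be specified below. Consider the closed balls with centres $x\in Z$ and radii $2(3\sigma_x/A)^{1/k}$. By the basic covering theorem [12, Theorem 2.1], there is a countable disjoint subfamily whose fivefold enlargements cover $Z$. Denote its data by $x_i,c_i,\sigma_i$.

By Lemma 3.3 the corresponding compact sets (7) are pairwise disjoint. They all lie in the ball of radius $R+1+2\kappa$ in $e^\perp$. Hence (8) gives

$$\sum_iW(c_i,\sigma_i)\le\Lambda, \tag{9}$$

where $\Lambda$ does not depend on $\varepsilon$. The enlarged balls have diameters $20(3\sigma_i/A)^{1/k}$, and $\sigma_i\le\varepsilon$.

Let $s>\theta_C(r)$. For small $\varepsilon$, property (2) allows us to choose $\sigma_x$ with $W(c_x,\sigma_x)\ge\sigma_x^s$. Then $\sum_i\sigma_i^s\le\Lambda$, and letting $\varepsilon\to0$ gives $\mathcal H^{ks}(Z)<\infty$. This proves the dimension bound.

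Now assume (3), so that $s_\gamma\ge\theta_C(r)>0$. Choose instead $\sigma_x=\varepsilon\|c_x\|^r$. Then
$$W(c_x,\sigma_x)\gtrsim\varepsilon^{-\gamma/r}\sigma_x^{s_\gamma},$$
and (9) yields $\sum_i\sigma_i^{s_\gamma}\lesssim\varepsilon^{\gamma/r}$. Letting $\varepsilon\to0$ gives $\mathcal H^{ks_\gamma}(Z)=0$. □

The following consequence does not involve the exponent $\theta_C(r)$.

**Theorem 3.2.** *Let $f$ be locally bounded and $\dim C\ge2$. Then, for all $k>0$ and $r\ge1$,*

$$\mathcal H^{k(m-2+1/r)}\big(E(k,r)\big)=0.$$

*In particular:*

(i) *$\mathcal H^{k(m-1)}$-almost every $i$-minimizer of order $k$ is a $p$-minimizer of order one;*

(ii) *if $m=2$ and $k\ge1$, then $\mathcal H^1$-almost every $i$-minimizer of order $k$ is a $p$-minimizer of order $k$.*

**Proof.** For nondegenerate $C$ apply Theorem 3.1 with $\gamma=1$. For degenerate $C$ of dimension at least two we have $\theta_C(r)\le m-2$, and the dimension bound suffices. □

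Example 3.1 shows that the measure in (i) can be positive on $I(k)$. Example 3.2 shows that local boundedness is needed.

**Example 3.1.** Let $C$ be nondegenerate and let $H$ be a linear hyperplane with $H\cap C=\{0\}$. Then $\rho(y)\asymp\|y\|$ on $H$. For $k\ge1$ and large $n$ there is a map $\phi$ from a unit cube of $H$ into $\mathbb R^n$ with
$$\|\phi(y)-\phi(y')\|\asymp\|y-y'\|^{1/k}.$$
This is trivial for $k=1$ and is Assouad's embedding theorem [14] for $k>1$. Let $S$ be the image of $\phi$, and let $f$ be a Lipschitz extension of $\phi^{-1}$. Then $I(k)=S$ and $\mathcal H^{k(m-1)}(S)>0$.

**Example 3.2.** Let $S=\mathbb R$ and $C=\mathbb R^2_+$. Put $f(x)=(x,-x)$ for irrational $x$, and $f(x)=(-N^2,N)$ for rational $x$ with least positive denominator $N$.

Let $x_0$ be irrational. For irrational $x$ we have $\rho(f(x_0)-f(x))=|x-x_0|$. For rational $x\to x_0$ we have $N\to\infty$, $\rho(f(x_0)-f(x))\sim N$ and $\|f(x)-f(x_0)\|\sim N^2$. Hence $E(1,r)$ contains every irrational number, for every $r\ge1$, and the conclusion of Theorem 3.2 fails.

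## 4. Packings of order intervals and Cantor sets

To show that Theorem 3.1 is sharp we need many points which remain far from comparable when one of them is shifted by $c$. The first lemma supplies them. Its proof uses the maximal determinant argument familiar from Auerbach's lemma.

**Lemma 4.1.** *Let $C$ be nondegenerate, $c\in C$, $0<\sigma'\le\sigma$ and $0<\eta\le1$. There is a nonempty finite set $P\subseteq\eta Q(c,\sigma)$ such that $\rho(c+z-z')>\sigma'$ for all distinct $z,z'\in P$, and*

$$|P|\ge\frac{\eta^m}{3m^{2m+1}}\cdot\frac{W(c,\sigma)}{W(c,\sigma')}.$$

**Proof.** Put $\Gamma=\{z\mid\rho(c+z)\le\sigma'\}$ and $Q'=Q(c,\sigma')=\Gamma\cap(-\Gamma)$. The set $\Gamma$ is closed and convex and contains $\sigma'B$. Its polar $\Gamma^\circ=\{\xi\mid\langle\xi,z\rangle\le1\text{ on }\Gamma\}$ is therefore compact, and

$$Q'=\{z\mid|\langle\xi,z\rangle|\le1\text{ for all }\xi\in\Gamma^\circ\}.$$

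Since $Q'$ is bounded, $\Gamma^\circ$ spans $\mathbb R^m$. Choose $\xi_1,\dots,\xi_m\in\Gamma^\circ$ maximizing $|\det(\xi_1,\dots,\xi_m)|$. By Cramer's rule, every element of $\Gamma^\circ$ is a linear combination of the $\xi_i$ with coefficients in $[-1,1]$.

Put $\zeta=\xi_1+\dots+\xi_m$. If $z\in\Gamma$ and $\langle\zeta,z\rangle\ge-1$, then $-m\le\langle\xi_i,z\rangle\le1$ for every $i$. Hence

$$z\in\Gamma,\quad\langle\zeta,z\rangle\ge-1\quad\Longrightarrow\quad z\in m^2Q'. \tag{10}$$

Take a maximal set $P_0\subseteq\eta Q(c,\sigma)$ whose distinct elements have differences outside $m^2Q'$. It is finite, and $P_0+m^2Q'$ covers $\eta Q(c,\sigma)$. Thus
$$|P_0|\ge\eta^mm^{-2m}\,\frac{\operatorname{vol}Q(c,\sigma)}{\operatorname{vol}Q'}.$$

By Lemma 2.1(ii), $|\langle\zeta,z\rangle|\le m\sigma/\sigma'$ on $P_0$. These values are covered by at most $3m\sigma/\sigma'$ intervals of length one. Let $P$ consist of the points of $P_0$ corresponding to the most populated interval. It has the required cardinality, and (10) shows that $z-z'\notin\Gamma$ for distinct $z,z'\in P$. □

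The second lemma is the standard self-similar construction, with one extra point for each finite word. Let $\Omega$ be the set of all finite and infinite binary words, and let $\Omega_\infty$ be the set of infinite ones. For distinct words, $\ell(\omega,\omega')$ denotes the length of their longest common prefix.

**Lemma 4.2.** *For $0<d<n$ there is a map $\chi:\Omega\to[0,1]^n$ such that*

$$\|\chi(\omega)-\chi(\omega')\|\asymp2^{-\ell(\omega,\omega')/d}\qquad(\omega\ne\omega'). \tag{11}$$

*The set $\chi(\Omega_\infty)$ has Hausdorff dimension $d$, and $\chi(\Omega')$ is compact whenever $\Omega_\infty\subseteq\Omega'\subseteq\Omega$.*

**Proof.** Since $n/d>1$, for a large integer $l$ the unit cube contains $2^{l+1}$ pairwise disjoint closed cubes of side $2^{-l/d}$. Assign different cubes to the words of length at most $l$, together with the homotheties mapping the unit cube onto them.

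Cut a word into consecutive pieces of length $l$. A finite word ends with a shorter, possibly empty, piece. The successive compositions of the corresponding homotheties give nested cubes. Let $\chi(\omega)$ be their common point if $\omega$ is infinite, and the centre of the last cube otherwise. Two distinct words have the same first $\lfloor\ell(\omega,\omega')/l\rfloor$ pieces and different next pieces. This gives (11).

By (11), $\chi(\Omega_\infty)$ is covered by $2^j$ sets of diameter $O(2^{-j/d})$. Also, the image of the coin-tossing measure gives mass $O(\delta^d)$ to every set of diameter $\delta$. So the dimension is $d$.

Every sequence of words has either a constant subsequence or a subsequence sharing longer and longer prefixes with some infinite word. This gives compactness. □

## 5. Sharpness for Hölder and Lipschitz data

A function is $\alpha$-Hölder if $\|f(x)-f(x')\|\lesssim\|x-x'\|^\alpha$. We first construct the objective on a compact feasible set.

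**Proposition 5.1.** *Let $0<\alpha\le1$, $r\ge1$, $\alpha r<k$ and $0<d<\min\{n,k\theta_C(r)\}$. There are a compact set $S\subseteq[0,1]^n$ and an $\alpha$-Hölder function $f:S\to\mathbb R^m$ for which $\dim_HE(k,r)\ge d$.*

**Proof.** Let $\chi$ be given by Lemma 4.2. We shall choose $\Omega_\infty\subseteq\Omega'\subseteq\Omega$ and $F:\Omega'\to\mathbb R^m$, and put $S=\chi(\Omega')$ and $f=F\circ\chi^{-1}$.

*The degenerate case.* There are a subspace $H$ of dimension $\theta_C(r)$ and a unit vector $c\in C\cap H^\perp$ such that

$$\rho(y+tc)\gtrsim\|y\|\qquad(y\in H,\ t\in\mathbb R). \tag{12}$$

If $C$ is a ray or a subspace, take $H=C^\perp$. Otherwise $C=L+C_0$, where $L=C\cap(-C)\neq\{0\}$ and $C_0=C\cap L^\perp$ is pointed. In that case take $c\in L$, and let $H$ be a linear hyperplane of $L^\perp$ meeting $C_0$ only at the origin.

Since $d/k<\dim H$, Lemma 4.2 also gives $\psi:\Omega\to H$ with $\|\psi(\omega)-\psi(\omega')\|\asymp2^{-k\ell(\omega,\omega')/d}$. On $\Omega'=\Omega_\infty$ put

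$$F(\omega)=\psi(\omega)-\Big(\sum_{j\ge1}\omega_j2^{-\alpha j/d}\Big)c.$$

As $k>\alpha$, the function $f$ is $\alpha$-Hölder. By (12), every point of $S$ belongs to $I(k)$.

Suppose that $\omega_j=0$, and let $\omega'$ be obtained by changing this letter to $1$. Then
$$\rho\big(F(\omega)-F(\omega')\big)\lesssim2^{-kj/d},\qquad\|F(\omega)-F(\omega')\|\ge2^{-\alpha j/d}.$$
Since $k>\alpha r$, it follows that $\chi(\omega)\in E(k,r)$ whenever $\omega$ has infinitely many zeros. Only countably many words are excluded, so $\dim_HE(k,r)=d$.

*The nondegenerate case.* We proceed in five steps. Logarithms are taken to base two.

*Step 1. Scales.* Put $t=d/\alpha$. Choose $s,s'$ with
$$d/k<s<s'<\min\{\theta_C(r),\,t/r\},$$
and then $q>1$ so close to one that

$$qd/k<s,\qquad srq^3\le t,\qquad(s+1)q^2\le s'+1. \tag{13}$$

Let $\mu$ be the least integer with $q^{\mu-1}>r$. Then $\mu\ge2$ and $q^\mu\le rq^2$. Put $\sigma_j=2^{-q^j}$ for $j\ge1$.

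Since $s'<\theta_C(r)$, there are arbitrarily small $c\in\partial C\setminus\{0\}$ with $W(c,\sigma)<\sigma^{s'}$ for all $\sigma\in[\|c\|^r,\|c\|]$. For these $c$,

$$W(c,\sigma)\le\sigma^s\quad\text{for all }\sigma\in\big[\|c\|^{rq^2},\|c\|\big]. \tag{14}$$

Indeed, for $\|c\|^{rq^2}\le\sigma\le\|c\|^r$, Lemma 2.1(ii) and (13) give $\operatorname{vol}Q(c,\sigma)\le\|c\|^{r(s'+1)}\le\sigma^{s+1}$.

Choose a sequence $c^\nu$ of such vectors, and define $h_\nu$ by $\sigma_{h_\nu+1}<\|c^\nu\|\le\sigma_{h_\nu}$. Let the sequence tend to zero so fast that $h_1\ge2$ and $h_{\nu+1}\ge h_\nu+\mu+\nu$. Put $J_\nu=h_\nu+\mu-1$, and call $G_\nu=\{h_\nu,\dots,J_\nu\}$ a *group*. Define

$$(c_j,\tau_j)=\begin{cases}(c^\nu,\sigma_{h_\nu})&\text{if }j\in G_\nu,\\ (0,\sigma_j)&\text{if $j$ belongs to no group.}\end{cases}$$

The sequence $\tau_j$ is nonincreasing, and $\max\{\|c_j\|,\sigma_j\}\le\tau_j$. If $i>j$ and the two indices are not in a common group, then $\tau_i\le\sigma_{j+1}$.

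From $\sigma_{J_\nu+1}=(\sigma_{h_\nu})^{q^\mu}=(\sigma_{h_\nu+1})^{q^{\mu-1}}$ we obtain
$$\|c^\nu\|^{rq^2}\le\sigma_{J_\nu+1}\le\|c^\nu\|^{q^{\mu-1}}.$$
Together with (14), this gives

$$W(c^\nu,\sigma_{j+1})\le\sigma_{j+1}^s\quad(j\in G_\nu),\qquad\quad\sigma_{J_\nu+1}=o(\|c^\nu\|^r). \tag{15}$$

*Step 2. Digits.* Apply Lemma 4.1 to $c_j,\sigma_j,\sigma_{j+1}$ with $\eta=2^{-j-2}/(5\kappa)$, and multiply the resulting set by $5$. We obtain a nonempty finite set $P_j\subseteq2^{-j-2}\kappa^{-1}Q(c_j,\sigma_j)$ with

$$\rho(5c_j+z-z')>5\sigma_{j+1}\qquad(z,z'\in P_j,\ z\ne z'), \tag{16}$$

$$\log|P_j|\ge\log W(c_j,\sigma_j)-\log W(c_j,\sigma_{j+1})-O(j). \tag{17}$$

By Lemma 2.1(i), convexity and symmetry, all $z,z'\in P_j\cup\{0\}$ satisfy

$$\|z-z'\|\le2^{-j}\tau_j,\qquad\rho(2^{-j}c_j-z+z')\le2^{-j}\sigma_j. \tag{18}$$

To obtain Hölder continuity we use only part of each $P_j$. Put $a_0=0$ and

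$$a_j=\big\lfloor\min\{a_{j-1}+\log|P_j|,\ t\log(1/\tau_j)\}\big\rfloor. \tag{19}$$

These integers are nondecreasing, and

$$2^{a_j-a_{j-1}}\le|P_j|,\qquad\tau_j\le2^{-\alpha a_j/d}. \tag{20}$$

*Step 3. Enough digits remain.* We claim that

$$a_j\ge sq^{j+1}-o(q^j). \tag{21}$$

Put $\lambda=\min\{m-1,t/q\}$. By (4) and (13), $s\le\lambda$.

Since $W(0,\sigma)$ is a constant multiple of $\sigma^{m-1}$, relations (17) and (19) give, for $j$ outside the groups and $0\le b\le\lambda$,
$$a_j-bq^{j+1}\ge\min\{a_{j-1}-bq^j,\,0\}-O(j).$$
Hence, if none of the indices $i,\dots,j$ belongs to a group,

$$a_j-bq^{j+1}\ge\min\{a_{i-1}-bq^i,\,0\}-O(j^2). \tag{22}$$

Let $h=h_\nu$ with $\nu\ge2$. Apply (22) with $b=\lambda$, $i=J_{\nu-1}+1$ and $j=h-1$. Since $a_{i-1}\ge0$ and $h-i\to\infty$ as $\nu\to\infty$, we get

$$a_{h-1}\ge\lambda q^h-o(q^h). \tag{23}$$

Now let $j\in G_\nu$. By (13),
$$(t/q)\,q^h\ge sq^{h+\mu}\ge sq^{j+1}.$$
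If $\lambda=t/q$, then (21) follows for these $j$ from (23) and $a_j\ge a_{h-1}$.

If $\lambda=m-1$, we iterate (19) within the group. Since $|P_i|\ge1$,
$$a_j\ge\min\Big\{a_{h-1}+\sum_{i=h}^j\log|P_i|,\ tq^h\Big\}-\mu.$$
The estimates (17) telescope. By (15) and $W(c^\nu,\sigma_h)\gtrsim\sigma_h^{m-1}$, the sum is at least $sq^{j+1}-(m-1)q^h-O(h)$. With (23), this again gives (21) for $j\in G_\nu$.

For $J_\nu<j<h_{\nu+1}$, apply (22) with $b=s$ and $i=J_\nu+1$, and use (21) at the index $J_\nu$. This completes the proof of (21).

In particular $a_j\to\infty$. Since $s>qd/k$, we also have $a_{j-1}\ge(d/k)q^{j+1}$ for large $j$. Therefore

$$2^{-ka_{j-1}/d}\lesssim\sigma_{j+1}\qquad(j\ge1). \tag{24}$$

*Step 4. The objective and its Hölder continuity.* Choose an infinite set of indices $\nu$ along which $a_{J_\nu}$ is strictly increasing. Let $\Omega'$ consist of the infinite words and of the words of length $a_{J_\nu}$ for these $\nu$. By Lemma 2.1(iii), choose unit vectors $\xi^\nu\in C'$ orthogonal to $c^\nu$.

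For infinite $\omega$ put $J(\omega)=\infty$ and $v(\omega)=0$. For $\omega$ of length $a_{J_\nu}$, with $\nu$ one of the chosen indices, put
$$J(\omega)=J_\nu,\qquad v(\omega)=c^\nu-2\sigma_{J_\nu+1}\xi^\nu.$$

By (20), for each $j$ we can fix an injection from the binary words of length $a_j-a_{j-1}$ into $P_j$. For $j\le J(\omega)$, let $z_j(\omega)$ be the image of the possibly empty block of $\omega$ in positions $a_{j-1}+1,\dots,a_j$. For $j>J(\omega)$ put $z_j(\omega)=0$. Define

$$F(\omega)=\sum_{j\ge1}z_j(\omega)-v(\omega).$$

The series converges by (18).

Let $\omega,\omega'\in\Omega'$ be distinct. Write $z_i,v$ and $z_i',v'$ for their data, and put $\ell=\ell(\omega,\omega')$. There are two possibilities.

(A) There is a least index $j\le\min\{J(\omega),J(\omega')\}$ with $z_j\ne z_j'$. Then $a_{j-1}\le\ell<a_j$.

(B) One word is a proper prefix of the other. With $j=\min\{J(\omega),J(\omega')\}$ we then have $\ell=a_j$, and $z_i=z_i'$ for $i\le j$.

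In both cases $a_{j-1}\le\ell\le a_j$, the digits with index less than $j$ coincide, and $\|v\|,\|v'\|\le3\tau_j$. By (18) and (20),
$$\|F(\omega)-F(\omega')\|\le7\tau_j\le7\cdot2^{-\alpha\ell/d}.$$
In view of (11), $f$ is $\alpha$-Hölder.

*Step 5. Every infinite word gives an exceptional point.* Let $\omega$ be infinite, let $\omega'\in\Omega'\setminus\{\omega\}$, and put $y=F(\omega)-F(\omega')$.

In case (A) we have the identity

$$5c_j+z_j-z_j'=y+(c_j-v')+\sum_{i>j}\big(2^{-i}c_j-z_i+z_i'\big)+(4-2^{-j})c_j. \tag{25}$$

The value of $\rho$ at the $i$th term of the sum is at most $2^{-i}\sigma_{j+1}$. If $i$ and $j$ lie in a common group, this follows from the second inequality in (18), because $c_i=c_j$. Otherwise it follows from the first, because $\tau_i\le\sigma_{j+1}$.

Next, $\rho(c_j-v')\le3\sigma_{j+1}$. This is trivial if $\omega'$ is infinite, so let $J(\omega')=J_\nu$. If $j\in G_\nu$, then $c_j-v'=2\sigma_{J_\nu+1}\xi^\nu$. If $j<h_\nu$, then $\|v'\|\le3\sigma_{j+1}$.

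Applying $\rho$ to (25) and using (16), we get $5\sigma_{j+1}<\rho(y)+4\sigma_{j+1}$.

In case (B), $j=J_\nu$ for some $\nu$, and by (18)
$$y=c^\nu-2\sigma_{j+1}\xi^\nu+u\qquad\text{with }\|u\|\le\sigma_{j+1}.$$
Since $\rho(y)\ge-\langle\xi^\nu,y\rangle$, it follows that

$$\sigma_{j+1}\le\rho(y)\le3\sigma_{j+1},\qquad\|y\|\ge\|c^\nu\|-3\sigma_{j+1}. \tag{26}$$

In both cases, (24) and (11) now give
$$\rho(y)\ge\sigma_{j+1}\gtrsim2^{-k\ell/d}\asymp\|\chi(\omega)-\chi(\omega')\|^k.$$
Thus $\chi(\omega)\in I(k)$.

Finally, let $\omega'$ run through the finite prefixes of $\omega$ which belong to $\Omega'$. Then $\chi(\omega')\to\chi(\omega)$, while (26) and (15) give $\rho(y)/\|y\|^r\to0$. So $\chi(\omega)$ is not a $p$-minimizer of order $r$. Therefore $E(k,r)$ contains $\chi(\Omega_\infty)$, which has dimension $d$. □

We can now describe the effect of Hölder regularity on the largest possible dimension of the exceptional set. Part (i) below is the argument of [5, Theorem 3.1], which is the case $\alpha=1$, $r=k$.

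**Theorem 5.1.** *Let $\{0\}\ne C\ne\mathbb R^m$ be a closed convex cone, and let $n\ge1$, $k>0$, $r\ge1$ and $0<\alpha\le1$.*

(i) *If $\alpha r\ge k$, then $E(k,r)=\emptyset$ for every problem* (1) *with locally $\alpha$-Hölder $f$.*

(ii) *If $\alpha r<k$, there is a problem* (1) *with $\alpha$-Hölder $f:\mathbb R^n\to\mathbb R^m$, Lipschitz $g:\mathbb R^n\to\mathbb R$ and $K=\mathbb R_+$ for which*

$$\dim_HE(k,r)=\min\{n,\;k\,\theta_C(r)\}.$$

*Consequently the dimension bound of Theorem* 3.1 *is attained, with continuous $f$, for all $C$, $n$, $k$ and $r$.*

**Proof.** (i) For $x$ near $x^0$ we have $\|f(x)-f(x^0)\|^r\lesssim\|x-x^0\|^{\alpha r}\le\|x-x^0\|^k$.

(ii) If $\theta_C(r)=0$, take $f=0$ and $g=0$. Otherwise choose positive numbers $d_i$ increasing strictly to $\min\{n,k\theta_C(r)\}$, and let $S_i,f_i$ be given by Proposition 5.1.

Multiply each $f_i$ by a positive constant so that its supremum norm and its Hölder constant are at most one. Translate $S_i$, together with $f_i$, by $(3i,0,\dots,0)$. These operations preserve both notions of Definition 2.1.

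The union $S$ of the translated sets is closed, and the functions $f_i$ define an $\alpha$-Hölder function on it. By McShane's theorem [15], each of its components extends to an $\alpha$-Hölder function on $\mathbb R^n$. Let $f$ be such an extension, and put $g=\operatorname{dist}(\cdot,S)$.

Both solution concepts are local, so $\dim_HE(k,r)\ge d_i$ for every $i$. The opposite bound is Theorem 3.1. For the last assertion of the theorem, choose $\alpha<k/r$. □

**Example 5.1.** Let $m=3$, $n\ge6$, $k=4$, and consider problems with Lipschitz data. All $i$-minimizers of order $4$ are $p$-minimizers of order $4$. The largest possible dimension of the set of those which are not $p$-minimizers of order $2$ is $6$ for $C=\mathbb R^3_+$, and it is $5$ for a circular cone.

**Remark 5.1.** If $\operatorname{int}C\ne\emptyset$, the problem in Theorem 5.1(ii) can be taken unconstrained. Let $\Lambda$ be a Hölder constant of $f$, choose $e$ with $e+B\subseteq C$, and put
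$$\tilde f=f+(\Lambda+1)\operatorname{dist}(\cdot,S)^\alpha e.$$
Let $x^0\in E(k,r)$, let $x$ be near $x^0$, and let $\bar x\in S$ be nearest to $x$. There is a unit vector $\xi\in C'$ with $\langle\xi,f(\bar x)-f(x^0)\rangle\ge A\|\bar x-x^0\|^k$. Since $\langle\xi,e\rangle\ge1$ and $k>\alpha$,
$$\langle\xi,\tilde f(x)-\tilde f(x^0)\rangle\ge A\|\bar x-x^0\|^k+\|x-\bar x\|^\alpha\gtrsim\|x-x^0\|^k.$$
So $x^0$ is an unconstrained $i$-minimizer of order $k$ for the $\alpha$-Hölder function $\tilde f$. It is not a $p$-minimizer of order $r$, because $\tilde f=f$ on $S$.

**Remark 5.2.** If $r<k$ and $n\ge m+\max\{1,k\theta_C(r)\}$, the dimension $k\theta_C(r)$ is attained even with linear $f$ and $g$ of class $C^\infty$. Take the Lipschitz problem of Theorem 5.1(ii) in $\mathbb R^{n-m}$. Replace its feasible set by the graph of its objective over that set, and take the projection onto $\mathbb R^m$ as the new objective. The graph is bi-Lipschitz equivalent to the original feasible set, so the dimension of $E(k,r)$ is unchanged. Being closed, the graph is the zero set of a nonnegative $C^\infty$ function.

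One question is left open. Theorems 3.1 and 5.1 determine the critical dimension for every cone. The vanishing of the measure $\mathcal H^{k\theta_C(r)}(E(k,r))$ has been proved here when (3) holds with $s_\gamma=\theta_C(r)$. This covers all nondegenerate cones for $r=1$, and the three families of Proposition 2.1 for every $r$. We do not know whether it holds for every nondegenerate cone when $r>1$.
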